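# Lower bounds on the minimum dwell time of nonlinear impulsive observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dissipative impulsive observer of Schaum, Feketa, Meurer and Moreno has an unusual requirement: to guarantee a noise gain $\alpha$ with correction gain $\gamma$, measurements must be separated by a time of order $\gamma/\alpha$. This paper examines how far that requirement can be relaxed for plants with a global Lipschitz constant $\ell$.

(i) Under their dissipation inequalities, and with a scalar correction gain, it can be dropped without increasing the worst-case linear noise gain.

(ii) For plants satisfying a tangency condition it is unavoidable. Suppose a convergent observer stores only its estimate and removes at least the fraction $\gamma$ of the output residual at each sample. To have linear noise gain $\alpha\ge1$, it needs a sampling period above $\gamma/(100\ell\alpha)$, even with nonlinear, discontinuous and time-varying corrections. A smooth planar plant attains this bound up to a constant factor.

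(iii) For constant gains, any nonempty compact set of positive periods can be made feasible by a smooth planar plant for which every gain fails outside a prescribed neighborhood of that set.

**Keywords:** impulsive observers, minimum dwell time, lower bounds, input-to-state stability, dissipativity

## 1 Introduction

Results on sampled-data observers usually require the measurements to be sufficiently frequent. This holds for continuous-discrete observers [2] and for designs with an output predictor [3, 4]. The latter start from a robust continuous-time observer and give noise estimates with no lower bound on the sampling intervals. The estimate in [5] does deteriorate as the shortest interval tends to zero, but it is only an upper bound on the error.

Schaum, Feketa, Meurer and Moreno [1] make a minimum interval part of the design. Their observer copies the plant and corrects only the measured coordinates, with gain $\gamma$. For input-to-state stability (ISS) with a prescribed gain parameter $\alpha$, they require all sampling intervals to exceed

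$$
T_{\min}=-\frac1\kappa\ln\Big(1-\frac\gamma\alpha\Big)\sim\frac{\gamma}{\kappa\alpha}\qquad(\alpha\to\infty),\tag{1}
$$

where $\kappa$ is a dissipation rate. This raises the question whether (1) comes from the proof, from the particular correction, or from the plant.

It is known from synchronization theory that occasional coupling can succeed where permanent coupling fails [6, 7]. Those results concern a prescribed coupling structure and leave open whether another correction would work. The closest general obstruction appears to be that of Sanfelice and Praly [8]. For observers that contract a Riemannian metric, they show that an infinite gain margin forces the level sets of the output to be geodesically convex. That result does not involve sampling or quantify noise. To the author's knowledge, no lower bound on the dwell time has been proved that holds over all gains or over all corrections of the unmeasured state.

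Two such bounds are established here. Theorem 1 constructs planar plants for which the observer of [1] works on a prescribed compact set of sampling intervals, while no constant gain works outside a prescribed neighborhood. Theorem 3 shows that, under a tangency condition on the plant, the order $\gamma/\alpha$ in (1) is necessary for all observers that store only the estimate and correct the output by at least the fraction $\gamma$. Theorem 4 gives a plant on which this order is attained. These plants lie outside the dissipativity hypotheses of [1], and Theorem 2 explains why: under those hypotheses, with a scalar gain, a dwell time gives no worst-case benefit.

Theorem 2 uses the standard comparison with a positive impulsive system (see [9] for such systems). Theorem 1 combines an obstruction to simultaneous stabilization [10] with slow variation of matrices [11]. All required estimates are proved below.

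## 2 Problem formulation

### 2.1 Observation problem

In coordinates $z=(z_o,z_n)\in\mathbb R^m\times\mathbb R^{n-m}$ that separate measured and unmeasured states, the plant is

$$
\dot z=f(z),\qquad y_k=Cz(t_k)+w_k,\quad k\ge1,\qquad Cz=z_o.\tag{2}
$$

The field $f=(f_o,f_n)$ is $C^1$ with global Lipschitz constant $\ell>0$, and $\Phi_t$ denotes its flow. Norms are Euclidean and $\|w\|_\infty=\sup_k\|w_k\|$. A *schedule* is a sequence $0=t_0<t_1<\cdots\to\infty$, and its *gaps* are the numbers $t_{k+1}-t_k$.

An *observer* is a system

$$
\dot{\hat z}=f(\hat z)\quad(t\ne t_k),\qquad \hat z^+(t_k)=J_k(\hat z(t_k),y_k)\quad(k\ge1).\tag{3}
$$

Solutions are left-continuous, and $\hat z^+(t_0)=\hat z(0)$. The maps $J_k$ are arbitrary and may depend on the plant and on the whole schedule. Three subclasses are used, with $0<\gamma\le1$.

* The *reset observer* applies $\hat z_o^+=\hat z_o+\gamma(y_k-\hat z_o)$ and $\hat z_n^+=\hat z_n$. This is the observer of [1] with $L=\gamma I$.
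* A *constant-gain observer* applies $\hat z^+=\hat z+G(y_k-C\hat z)$. This covers every gain and every choice of complementary coordinates in [1].
* A *$\gamma$-observer* is any observer (3) with
$$
\|CJ_k(\xi,y)-y\|\le(1-\gamma)\|C\xi-y\|\qquad\text{for all }k,\xi,y.\tag{4}
$$
Its correction of the unmeasured state is unrestricted.

### 2.2 Notions of convergence and gain

Let $\epsilon=\hat z-z$ and fix a schedule. An observer is *convergent* if $w=0$ implies $\epsilon(t)\to0$ for all $z(0)$ and $\hat z(0)$.

Let $\beta:[0,\infty)\to[0,\infty]$ be nondecreasing with $\beta(0)=0$. The observer has *noise gain* $\beta$ if, for every plant trajectory and every bounded $w$,

$$
\epsilon(0)=0\quad\Longrightarrow\quad\|\epsilon(t)\|\le\beta(\|w\|_\infty)\quad\text{for all }t\ge0.
$$

It has *linear gain* $\alpha$ if this holds with $\beta(s)=\alpha s$. Both convergence and the noise gain $\beta$ follow from the *exponential ISS* estimate

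$$
\|\epsilon(t)\|\le c\,e^{-\lambda t}\|\epsilon(0)\|+\beta(\|w\|_\infty),\qquad c,\lambda>0.\tag{5}
$$

In [1], the parameter $\alpha$ enters through $\beta(s)=\sqrt{\alpha s}$. This bound cannot hold for arbitrarily large noise, since the first correction alone creates the error $\gamma\|w_1\|$. It is therefore considered on $0\le s\le1$, and is treated in Section 4.

## 3 Dwell-time limits of impulsive observers

Two auxiliary results are needed. The first certifies the reset observer under slow sampling.

**Lemma 1.** *Let $K\subset(0,\infty)$ be compact and nonempty. Suppose that*

$$
\Big\|\frac{\partial(\Phi_h)_n}{\partial z_n}(z)\Big\|\le\rho<1\qquad\text{for all }z\text{ and all }h\in K.
$$

*Then there is $\gamma_0<1$ such that, for $\gamma\in[\gamma_0,1]$, the reset observer satisfies (5) with a linear gain, uniformly over schedules with gaps in $K$.*

**Proof.** Put $B=e^{\ell\max K}$, $p_k=\|\epsilon_o^+(t_k)\|$ and $q_k=\|\epsilon_n^+(t_k)\|$. The mean value inequality gives

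$$
q_{k+1}\le Bp_k+\rho q_k,\qquad p_{k+1}\le(1-\gamma)B(p_k+q_k)+\|w\|_\infty.
$$

Hence $V_k=2Bp_k+q_k$ satisfies

$$
V_{k+1}\le\big(\max\{\rho,\tfrac12\}+2B^2(1-\gamma)\big)V_k+2B\|w\|_\infty.
$$

The coefficient of $V_k$ is below one for $\gamma$ near one. The gaps are bounded, and the error grows by at most the factor $B$ within each gap. This proves (5). $\square$

The second result shows that the noise gain also constrains an observer whose error is large. The reason is that a wrong estimate is the correct estimate of another trajectory, measured with different noise.

**Lemma 2.** *Let an observer with noise gain $\beta$ run from any initial estimate on any data $(y_j)$. For $0\le k<k'$, let $x$ be the plant solution with $x(t_k)=\hat z^+(t_k)$, and put*

$$
\delta=\max_{k<j\le k'}\|y_j-x_o(t_j)\|.
$$

*Then $\|\hat z(t)-x(t)\|\le\beta(\delta)$ for $t_k<t\le t_{k'}$. The same bound holds for $\hat z^+(t_{k'})-x(t_{k'})$.*

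**Proof.** Extend $x$ backward to time zero. Consider a second run with true trajectory $x$ and initial estimate $x(0)$. Choose its noise as $w_j=y_j-x_o(t_j)$ for $k<j\le k'$, and zero otherwise.

By causality and $\beta(0)=0$, its estimate is exact up to and including the correction at $t_k$. From then through the correction at $t_{k'}$, the two runs have the same estimate and the same data. The noise gain of the second run gives the claim. $\square$

Constant gains without noise are studied first. Noise and arbitrary correction maps follow.

### 3.1 Limits in absence of measurement uncertainty

**Theorem 1.** *Let $K\subset(0,\infty)$ be compact and nonempty, and let $\mathcal U\supset K$ be open. There is a smooth plant (2) with $n=2$ and $m=1$, linear outside a compact set, with the following properties.*

*(a) For all $\gamma\le1$ sufficiently near one, the reset observer satisfies (5) with a linear gain, uniformly over schedules with gaps in $K$.*

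*(b) For every positive period $h\notin\mathcal U$ and every constant gain $G\in\mathbb R^2$, there is a plant equilibrium at which the noise-free error dynamics is unstable.*

*(c) For every $G$, the same instability occurs for the continuous-time observer $\dot{\hat z}=f(\hat z)+G(z_o-\hat z_o)$.*

**Proof.** For a real $2\times2$ matrix $A$, put $\varphi_A(h)=(e^{Ah})_{22}$. Call $A$ *admissible* if $\max_K|\varphi_A|<1$.

The admissible set is open. It is also path-connected. Indeed, $\varphi_{A-sI}(h)=e^{-sh}\varphi_A(h)$, so two admissible matrices can be shifted by $-sI$, with $s$ large, and then joined by a segment. Finally, admissibility is preserved by the reflection $A\mapsto SAS$, where $S=\operatorname{diag}(-1,1)$.

*Step 1: necessary conditions on the gain.* Write $G=(g_o,g_n)^\top$, $q=1-g_o$ and $E=e^{Ah}$. The matrix $(I-GC)E$ has trace $qE_{11}+E_{22}-g_nE_{12}$ and determinant $q\det E$. Reflection changes only the sign of the term $g_nE_{12}$.

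A real $2\times2$ matrix of spectral radius at most one satisfies $|\operatorname{tr}|\le1+\det$. If the spectral radius is at most one for both $A$ and $SAS$, averaging gives

$$
|qE_{11}+E_{22}|\le1+q\det E.\tag{6}
$$

For the admissible matrix $\operatorname{diag}(\Lambda,-1)$, with $\Lambda>0$ chosen below, spectral radius at most one requires

$$
|q|\le e^{-\Lambda h}.\tag{7}
$$

The remaining matrices have the form

$$
A(\sigma,\nu)=-\sigma I+\nu\begin{bmatrix}-1&1\\-1&1\end{bmatrix}.
$$

The last matrix has square zero. Thus $E_{11}=e^{-\sigma h}(1-\nu h)$, $E_{22}=e^{-\sigma h}(1+\nu h)$ and $\det E=e^{-2\sigma h}$.

*Step 2: short periods.* Choose $\sigma_0>0$ so large that $A(\sigma_0,2\sigma_0)$ is admissible, and put $h_0=1/(4\sigma_0)$. For $s=\sigma_0h\in(0,\frac14]$, inequality (6) implies

$$
(1-q)(e^{-s}-1+2s)\le2(\cosh s-1)\le2s^2.
$$

Since $e^{-s}-1+2s\ge s$, it follows that $1-q\le2s$. If $\Lambda\ge4\sigma_0$, however, (7) gives

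$$
1-q\ge1-e^{-4s}>\frac{4s}{1+4s}\ge2s.
$$

So (6) and (7) are incompatible for $h\le h_0$.

*Step 3: the other periods.* Let $T=\max K$. The matrix $A(0,-1/T)$ has $\varphi_A(h)=1-h/T$. It is admissible, and $|\varphi_A|\ge2$ on $[3T,\infty)$.

Next let $h_1\in[h_0,3T]\setminus\mathcal U$. Choose $a>0$ with $ae^{-1-1/a}=1$, and put $\sigma=(1+1/a)/h_1$. For $A=A(\sigma,-a\sigma)$, the function $\varphi_A$ decreases strictly from $1$ to $-1$ on $[0,h_1]$ and then increases strictly to zero. Since $h_1\notin K$, this matrix is admissible. Increasing $a$ slightly, with $\sigma$ fixed, preserves admissibility and gives $\varphi_A(h_1)<-1$.

By compactness, there are finitely many admissible matrices and an $\eta>0$ such that every $h\ge h_0$ outside $\mathcal U$ satisfies $|\varphi_A(h)|\ge1+\eta$ for one of them. Let $\mu$ bound their norms. For that matrix, (6) and (7) give

$$
\eta\le|q|\,(|E_{11}|+\det E)\le2e^{(2\mu-\Lambda)h}.
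$$

Fix $\Lambda\ge4\sigma_0$ so large that this fails for all $h\ge h_0$.

Let $A_1,\dots,A_N$ be all matrices selected in Steps 1–3, together with their reflections. For every $h\notin\mathcal U$ and every $G$, some $(I-GC)e^{A_ih}$ then has spectral radius above one.

Likewise, for every $G$, some $A_i-GC$ has an eigenvalue with positive real part. Otherwise $\operatorname{diag}(\Lambda,-1)$ forces $g_o\ge\Lambda$. Averaging $\det(A-GC)\ge0$ over $A(\sigma_0,2\sigma_0)$ and its reflection gives $\sigma_0^2-g_o\sigma_0\ge0$, a contradiction.

*Step 4: one plant containing all the matrices.* The matrix $A_0=\operatorname{diag}(0,-1)$ is admissible. Choose smooth paths $P_i(s)$ of admissible matrices, equal to $A_i$ for $s\le-1$ and to $A_0$ for $s\ge-\frac12$. Let $c_0$ bound all $\|P_i\|$ and $c_1$ bound all $\|P_i'\|$.

Put $p_i=(3i,0)$. For $\delta>0$, define on the unit disc about $p_i$

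$$
\mathbf A(z)=P_i(\delta\ln\|z-p_i\|),\qquad f(z)=\mathbf A(z)(z-p_i),
$$

with $\mathbf A(p_i)=A_i$. Outside these discs put $\mathbf A=A_0$ and $f(z)=A_0z$. Since $A_0p_i=0$, the field is smooth. It equals $A_i(z-p_i)$ near $p_i$, so (b) and (c) follow from Step 3.

Differentiation gives $\|Df-\mathbf A\|\le\delta c_1$ everywhere, and $\|\frac{d}{dt}\mathbf A(\Phi_tz)\|\le\delta c_0c_1$ along trajectories. Therefore

$$
\|Df(\Phi_tz)-\mathbf A(z)\|\le\delta c_1(1+c_0T),\qquad0\le t\le T.
$$

The variational equation now yields $D\Phi_h(z)=e^{\mathbf A(z)h}+O(\delta)$, uniformly in $z$ and $h\in K$. The values of $\mathbf A$ lie in a compact set of admissible matrices that does not depend on $\delta$. For small $\delta$, Lemma 1 applies and gives (a). $\square$

In particular, any prescribed window $[T_{\min},T_{\max}]$ can be necessary at both ends, to any given accuracy. Retuning the constant gain for each period does not help, even if the gain tends to zero with the period.

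### 3.2 Limits with measurement uncertainty

Lemmas 1 and 2 of [1] yield the following dissipation inequalities.

**Assumption 1.** There are $\varpi_o,\kappa_n>0$ and $\lambda_{on},\lambda_{no}\ge0$ such that the difference $\epsilon$ of any two plant solutions satisfies

$$
\begin{aligned}
\tfrac{d}{dt}\|\epsilon_o\|^2&\le\varpi_o\|\epsilon_o\|^2+2\lambda_{on}\|\epsilon_o\|\|\epsilon_n\|,\\
\tfrac{d}{dt}\|\epsilon_n\|^2&\le-\kappa_n\|\epsilon_n\|^2+2\lambda_{no}\|\epsilon_o\|\|\epsilon_n\|.
\end{aligned}
$$

Put

$$
W=\begin{bmatrix}\varpi_o/2&\lambda_{on}\\\lambda_{no}&-\kappa_n/2\end{bmatrix},\qquad D_\gamma=\operatorname{diag}(1-\gamma,1),\qquad e_1=(1,0)^\top.
$$

**Theorem 2.** *Let Assumption 1 hold, and let $T>0$ be such that $D_\gamma e^{WT}$ has spectral radius below one. Define*

$$
v=\gamma(I-D_\gamma e^{WT})^{-1}e_1,\qquad\alpha_T=\|e^{WT}v\|.
$$

*The reset observer satisfies (5) with linear gain $\alpha_T$, uniformly over schedules with gaps in $(0,T]$. For this observer and this class of plants, neither the spectral condition nor $\alpha_T$ can be improved, even if all gaps equal $T$.*

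**Proof.** Vector inequalities are componentwise. Between samples, $r=(\|\epsilon_o\|,\|\epsilon_n\|)^\top$ satisfies $\dot r\le Wr$ almost everywhere. Since $e^{Wt}\ge0$ for $t\ge0$,

$$
r(t)\le e^{W(t-t_k)}r^+(t_k)\quad(t_k<t\le t_{k+1}),\qquad r^+\le D_\gamma r+\gamma\|w\|_\infty e_1.
$$

For $\lambda\ge0$ put $W_\lambda=W+\lambda I$, and let $(p,q)$ be a nonnegative solution of the linear system with matrix $W_\lambda$. Then $\dot p\ge0$ and

$$
\frac{d}{dt}\big(e^{(\kappa_n/2-\lambda)t}\dot q\big)=\lambda_{no}e^{(\kappa_n/2-\lambda)t}\dot p\ge0.
$$

Thus $\dot q$ can change sign only from negative to positive. Consequently,

$$
p(h)\le p(T),\qquad q(h)\le\max\{q(0),q(T)\},\qquad0\le h\le T.\tag{8}
$$

The Neumann series shows that $v\ge0$, and by definition $v_2=(e^{WT}v)_2$. So (8) gives

$$
e^{Wh}v\le e^{WT}v,\qquad D_\gamma e^{Wh}v+\gamma e_1\le v.
$$

Choose $\lambda>0$ so small that $D_\gamma e^{W_\lambda T}$ still has spectral radius below one. Put $u=(I-D_\gamma e^{W_\lambda T})^{-1}(1,1)^\top\ge(1,1)^\top$. By (8), $D_\gamma e^{W_\lambda h}u\le u$ for $h\le T$. Induction yields

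$$
r^+(t_k)\le e^{-\lambda t_k}\|\epsilon(0)\|u+\|w\|_\infty v.
$$

Propagating this over one gap proves (5) with gain $\alpha_T$.

The plant $\dot z=Wz$ satisfies Assumption 1. At period $T$, its error obeys

$$
\epsilon^+(t_{k+1})=D_\gamma e^{WT}\epsilon^+(t_k)+\gamma e_1w_{k+1}.
$$

Convergence therefore requires the spectral condition. Under that condition, $w_k\equiv1$ gives $\epsilon(t_k)\to e^{WT}v$, so the gain is at least $\alpha_T$. $\square$

The situation changes if the plant has a barrier inside a level set of the output, along which the output velocity vanishes.

**Assumption 2.** The plant has an equilibrium, translated to the origin. There is a nonempty open set $\Omega\subset\mathbb R^{n-m}$ such that

* $0\notin\overline\Omega$;
* $\Omega$ is forward invariant under $\dot\zeta=f_n(0,\zeta)$;
* $f_o(0,\zeta)=0$ for $\zeta\in\partial\Omega$.

**Remark 1.** In the plane, it suffices that $f(0,a)=(0,b)$ for some $a,b>0$, with $\Omega=(a,\infty)$. That is, the field points directly away from the equilibrium at one point of $\ker C$. If $\partial f_o/\partial z_n\ne0$ there and $Df(0)$ is invertible, the implicit function theorem shows that this property survives $C^1$-small perturbations.

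An example is the van der Pol system $\dot x_1=x_2$, $\dot x_2=-x_1+\mu(1-x_1^2)x_2$, with $\mu>2$ and output $x_2-x_1$, cut off outside a large disc. Its field equals $(s,s)$ at the point $(s,s)$, where $s=\sqrt{1-2/\mu}$.

**Theorem 3.** *Let Assumption 2 hold. If a $\gamma$-observer is convergent and has linear gain $\alpha\ge1$ on some schedule with gaps at most $h$, then*

$$
h>\frac{\gamma}{100\,\ell\,\alpha}.\tag{9}
$$

**Proof.** Suppose (9) fails, and put $\tau=2\ell h/\gamma$. Then $\tau\le\alpha\tau\le1/50$. Let the plant rest at the origin without noise, so that every $y_k$ is zero.

Let $d(\zeta)$ be the distance from $\zeta$ to the complement of $\Omega$, and let $\phi_t$ be the flow of $\dot\zeta=f_n(0,\zeta)$. For $\zeta\in\Omega$ and $t\ge0$,

$$
\|f_o(0,\zeta)\|\le\ell\,d(\zeta),\qquad d(\phi_t\zeta)\ge e^{-\ell t}d(\zeta).\tag{10}
$$

The first bound follows by comparison with a nearest point of $\partial\Omega$. For the second, let $\zeta'\notin\Omega$. Invariance gives $\phi_{-t}\zeta'\notin\Omega$, and hence

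$$
d(\zeta)\le\|\zeta-\phi_{-t}\zeta'\|\le e^{\ell t}\|\phi_t\zeta-\zeta'\|.
$$

Divide the schedule into blocks of $N=\lceil1/\gamma\rceil\le2/\gamma$ gaps. Each block has length at most $\tau/\ell$, and $(1-\gamma)^N\le e^{-1}$. It will be shown that an estimate which starts a block in

$$
\mathcal K=\{z:\ z_n\in\Omega,\ \|z_o\|\le3\tau\,d(z_n)\}
$$

also ends the block in $\mathcal K$.

Consider a block $[s,s']$ with $\xi=\hat z^+(s)\in\mathcal K$. Define

$$
r(t)=(0,\phi_{t-s}\xi_n),\qquad\bar d=\max_{s\le t\le s'}d(r_n(t))>0.
$$

By (10),

$$
\|f(r)-\dot r\|=\|f_o(r)\|\le\ell\bar d,\qquad d(r_n(s'))\ge e^{-\tau}\bar d\ge0.98\,\bar d.\tag{11}
$$

Let $x$ be the plant solution with $x(s)=\xi$. Since $\|\xi-r(s)\|\le3\tau\bar d$, Gronwall's inequality gives, throughout the block,

$$
\|x-r\|\le e^\tau(3\tau\bar d+\tau\bar d)\le4.1\,\tau\bar d.
$$

In particular $\|x_o\|\le4.1\tau\bar d$. The zero data are therefore measurements of $x$ with noise of at most this size. Lemma 2 gives $\|\hat z-x\|\le4.1\alpha\tau\bar d$, and so

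$$
\|\hat z-r\|\le8.2\,\alpha\tau\bar d\le\bar d/6.\tag{12}
$$

This holds on $(s,s']$ and also after the correction at $s'$.

Since $d$ is 1-Lipschitz, (11) and (12) imply

$$
d(\hat z_n^+(s'))\ge(0.98-\tfrac16)\bar d\ge0.8\,\bar d>0.
$$

They also imply $\|f_o(\hat z)\|\le\frac76\ell\bar d$ on the block. By (4), each of the $N$ corrections multiplies $\|\hat z_o\|$ by at most $1-\gamma$. Therefore

$$
\|\hat z_o^+(s')\|\le\Big(\frac3e+\frac76\Big)\tau\bar d\le2.4\,\tau\bar d\le3\tau\,d(\hat z_n^+(s')).
$$

Thus $\hat z^+(s')\in\mathcal K$.

Start the observer in $\{0\}\times\Omega$. After every block, its error is at least $\operatorname{dist}(0,\Omega)>0$. This contradicts convergence. $\square$

**Remark 2.** The proof uses that the estimate is the observer's only state and that (4) holds at every sample. It does not cover observers with additional memory or observers that discard measurements. Like (1), the bound restricts the ratio $\gamma/h$.

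## 4 Illustration example

The following plant attains the order in Theorem 3. It is a linear saddle in which one disc has been turned upside down.

Let $A=\operatorname{diag}(1,-1)$ and $p=(0,3)$. Choose a smooth function $\chi$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. With $R(\theta)$ denoting rotation by $\theta$, put

$$
H(z)=p+R\big(\pi\chi(\|z-p\|)\big)(z-p).
$$

This is a diffeomorphism, whose inverse rotates by the opposite angle. Define the plant by its flow

$$
\Phi_t=H\circ e^{At}\circ H^{-1}.\tag{13}
$$

Its field is $f(z)=Az+\psi(z)$, where $\psi$ is smooth and vanishes outside the disc $\mathcal D=\{\|z-p\|<2\}$. On the unit disc about $p$ one has $H(z)=2p-z$, so

$$
f(z)=(z_o,\ 6-z_n)\qquad\text{for }\|z-p\|\le1.\tag{14}
$$

Thus Assumption 2 holds with $\Omega=(3,\infty)$. Let $F\ge1$ bound $\|\psi\|$ and $\|D\psi\|$, and let $b\ge1$ bound the derivatives of $H$ and $H^{-1}$.

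**Theorem 4.** *The plant (13) has the following properties.*

*(a) Let $K\subset[\ln(6b),\infty)$ be compact and nonempty. For $\gamma$ sufficiently near one, the reset observer satisfies (5) with a linear gain on all schedules with gaps in $K$.*

*(b) If all gaps are at most $h\le\gamma/(40F)$, every convergent $\gamma$-observer with noise gain $\beta$ satisfies $\beta(8Fh/\gamma)>1/10$.*

*(c) There is a constant $c$, depending only on the plant, such that for every $\gamma\in(0,1]$ and $0<h\le\gamma/2$ some $\gamma$-observer satisfies*

$$
\|\epsilon(t)\|\le c\,\frac\gamma h\,e^{-t}\|\epsilon(0)\|+c\Big(\|w\|_\infty+\min\Big\{1,\frac\gamma h\|w\|_\infty\Big\}\Big)
$$

*on all schedules with gaps in $[h,\gamma/2]$.*

**Proof.** (a) With $\xi=H^{-1}(z)$,

$$
D\Phi_t(z)=DH(e^{At}\xi)\,e^{At}\,DH(\xi)^{-1}.
$$

Since $\mathcal D\subset\{1<z_n<5\}$, the points $\xi$ and $e^{At}\xi$ cannot both lie in $\mathcal D$ when $t\ge\ln(6b)$. One of the outer factors is then the identity. The $(2,2)$ entry thus has modulus at most $be^{-t}\le1/6$, and Lemma 1 applies.

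The other two parts use the inequality

$$
(1-\gamma)e^{\gamma/2}\le\frac{1-\gamma}{1-\gamma/2}\le1-\frac\gamma2.\tag{15}
$$

(b) Put $\eta=4Fh/\gamma\le0.1$, and suppose $\beta(2\eta)\le0.1$. Let the plant rest at the origin without noise, and take $\hat z(0)=p$.

If $|\hat z_o|\le(1-\gamma)\eta$ at the start of a gap, then throughout that gap

$$
|\hat z_o|\le e^h(1-\gamma)\eta+F(e^h-1)\le(1-\gamma/2)\eta+2Fh=\eta.
$$

By (4) and induction, $|\hat z_o|\le\eta$ at all times.

Convergence implies that there is a last index $k\ge0$ with $\hat z_n^+(t_k)\ge3$. Since $f_n(z)\ge-z_n-F$,

$$
\hat z_n(t_{k+1})\ge3-(3+F)h\ge2.9.
$$

By Lemma 2, the next correction has size at most $\beta(\eta)\le0.1$. Hence $\hat z_n^+(t_{k+1})\in[2.8,3)$.

Let $x$ be the plant solution starting from $\hat z^+(t_{k+1})$. By (14), during the next $0.2$ time units it satisfies $|x_o|\le2\eta$ and $2.8\le x_n\le3.6$, and it remains in the unit disc about $p$. Since $h\le1/40$, some $t_j$ has $t_j-t_{k+1}\in[0.15,0.2]$. Lemma 2 gives

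$$
\hat z_n^+(t_j)\ge6-3.2e^{-0.15}-\beta(2\eta)>3.1.
$$

This contradicts the choice of $k$.

(c) Use the reset observer with one additional rule, evaluated before the correction:

$$
\text{if }1\le\hat z_n\le5\ \text{ and }\ \gamma|y_k-\hat z_o|>\frac h{2b},\quad\text{set }\hat z_n^+=0.\tag{16}
$$

*Time spent in the nonlinear region.* The sets $\{z_n\le5\}$ and $\{z_n<1\}$ are forward invariant under the flow and the corrections. The estimate therefore visits the strip $\mathcal S=\{1\le z_n\le5\}$ during at most one time interval, and (16) is applied at most once.

On $\mathcal S$, the function $\zeta=(H^{-1})_n$ takes values in $[1,5]$, and $\dot\zeta=-\zeta\le-1$ along the flow. A correction in $\mathcal S$ that does not trigger (16) changes $\zeta$ by at most $h/2$. A stay of length $\Delta$ contains at most $\Delta/h+1$ corrections. Hence

$$
1\le5-\Delta+(\Delta+h)/2,
$$

so $\Delta\le9$ for all data. Similarly, the plant spends at most four time units in $\mathcal S$. Thus $\psi(\hat z)-\psi(z)$ vanishes outside a set $\mathcal E$ of times of measure at most $13$.

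*Error estimate.* First consider the linear error system with flow matrix $A$ and jump matrix $D_\gamma$. An interval of length $\Delta$ containing $j$ samples has $\Delta\le(j+1)\gamma/2$. Its transition matrix therefore has norm

$$
\max\{(1-\gamma)^je^\Delta,e^{-\Delta}\}\le3e^{-\Delta}.
$$

By (15), the response of this linear system to the noise is at most

$$
\sum_{j\ge0}\gamma(1-\gamma)^je^{(j+1)\gamma/2}\|w\|_\infty\le4\|w\|_\infty.
$$

Let $t_*$ be the time at which (16) is applied. The additional jump has size at most five. Variation of constants gives

$$
\|\epsilon(t)\|\le a(t)+3F\int_0^te^{-(t-s)}\mathbf 1_{\mathcal E}(s)\|\epsilon(s)\|\,ds,
$$

where

$$
a(t)=3e^{-t}\|\epsilon(0)\|+4\|w\|_\infty+5e^{-(t-t_*)}\mathbf 1_{\{t>t_*\}}.
$$

Since $e^ta(t)$ is nondecreasing, Gronwall's inequality yields $\|\epsilon(t)\|\le c_2a(t)$ with $c_2=e^{39F}$. If (16) is never applied, the last term of $a$ is absent and the proof is complete.

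Otherwise, the trigger condition gives

$$
\frac h{2b}<\gamma\big(\|\epsilon(t_*)\|+\|w\|_\infty\big)\le5c_2\gamma\big(e^{-t_*}\|\epsilon(0)\|+\|w\|_\infty\big).
$$

With $c_3=10bc_2\ge1$, this implies

$$
1\le c_3\frac\gamma he^{-t_*}\|\epsilon(0)\|+c_3\min\Big\{1,\frac\gamma h\|w\|_\infty\Big\}.
$$

Multiplying by $5e^{-(t-t_*)}$ bounds the last term of $a(t)$ in the required form. $\square$

For this plant, let $T^*_{\min}(\gamma,\alpha)$ be the infimum of the periods at which some convergent $\gamma$-observer has linear gain $\alpha$. Part (c) provides the linear gain $2c\gamma/h$. Together with Theorem 3, this gives, for all $\gamma\in(0,1]$ and $\alpha\ge\max\{1,4c\}$,

$$
\frac1{100\ell}\,\frac\gamma\alpha\ \le\ T^*_{\min}(\gamma,\alpha)\ \le\ 2c\,\frac\gamma\alpha.
$$

The same order holds for large $\alpha$ in the normalization of [1], where $\beta(s)=\sqrt{\alpha s}$ for $s\le1$. Part (b) forces $h>\gamma/(800F\alpha)$. Conversely, the gain in part (c) is at most $2c\sqrt{\gamma s/h}$ for $s\le1$, so $h=4c^2\gamma/\alpha$ suffices once $\alpha\ge8c^2$.

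## 5 Conclusions

Under the dissipation inequalities of [1], the reset observer needs no minimum time between measurements, and its worst-case linear gain is $\alpha_T$. This does not extend to all plants on which the same observer works under slow sampling. For a smooth planar saddle, the order $\gamma/\alpha$ in (1) is both necessary and attainable among $\gamma$-observers. For constant gains, the feasible periods can be confined to any neighborhood of a prescribed compact set, even without noise. The best constant in (9) is not determined here.
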